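\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\MDR}{\mathrm{MDR}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}

\title{\bf The Optimal Power of Multiple Testing Under Arbitrary Covariance Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Correlation among test statistics can be used to gain power, since the noise in one statistic is partly predictable from the others. Fan, Han \& Gu (2012) asked how to use an arbitrary dependence structure optimally. We address this question for normal statistics with a known, possibly singular, correlation matrix and signals placed at random with a small frequency $\pi$. Let $\sigma_i^2(\pi)$ be the median residual variance of the $i$th statistic given the others, after a random fraction $\pi$ of them has been deleted. We prove that the smallest possible sum of the false discovery rate and the missed discovery rate is asymptotically the average of $\Phi(\sqrt{2\log(1/\pi)}-|\theta_i|/\sigma_i(\pi))$, where the $\theta_i$ are the effect sizes. Thus the dependent problem is exactly as hard as an independent one with noise levels $\sigma_i(\pi)$. The formula holds for every correlation matrix, at all values of $\log(1/\pi)$ outside a set of bounded logarithmic measure, provided that effects are not very weak where $\sigma_i(\pi)$ vanishes. It is attained by a procedure that uses neither $\pi$ nor the effects and controls the false discovery rate in finite samples for every mean vector. We also bound the optimal risk at the exceptional sparsity levels, and show that the formula can fail there.
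\end{abstract}

\section{Introduction}

Large scale studies in genetics, neuroscience and finance test thousands of hypotheses at once, and usually measure their errors by the false discovery rate (FDR) of Benjamini \& Hochberg (1995). The test statistics are rarely independent. Much of the literature treats the dependence as a threat to validity; see Benjamini \& Yekutieli (2001), Efron (2007) and Fithian \& Lei (2022). But dependence is also a source of information. When most hypotheses are null, most statistics are pure noise, and they reveal part of the noise in the remaining ones.

Fan, Han \& Gu (2012) put this to use for $Z\sim N(\mu,\Sigma)$ with an arbitrary known correlation matrix $\Sigma$. They estimated the realized principal factors, subtracted them, and observed in simulations a large gain in power. Friguet, Kloareg \& Causeur (2009) and Fan, Ke, Sun \& Zhou (2019) make similar adjustments in factor models. In their discussion, Fan, Han \& Gu asked for a procedure that is optimal under arbitrary dependence. To answer, one has to know how much power a given $\Sigma$ makes available.

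For independent statistics this is known. If a fraction $\pi$ of the hypotheses are false, effects become discoverable at size $\sqrt{2\log(1/\pi)}$ (Arias-Castro \& Chen 2017), and Abraham, Castillo \& Roquain (2024) found the exact normal curve that the optimal risk follows across this boundary. Under dependence, the Bayes rule ranks hypotheses by their posterior probabilities given all the data (Xie, Cai, Maris \& Li 2011; Heller \& Rosset 2021), but this description requires the prior and does not tell us the power. Sharp evaluations have relied on special structure: a sparse or sparsifiable precision matrix (Ji \& Jin 2012; Jin, Zhang \& Zhang 2014; Ke, Jin \& Fan 2014; Li \& Zhong 2017), or a single factor (Ghosh \& Chakrabarti 2026).

Here we determine the optimal power with no structural assumption on $\Sigma$. Delete each statistic independently with probability $q$, regress the $i$th noise variable on the other survivors, and let $\sigma_i^2(q)$ be the median of the residual variance. Our main result is
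\begin{equation}\label{main}
\text{optimal (FDR $+$ missed discovery rate)}
=\frac1p\sum_{i=1}^p\Phi\Big(\sqrt{2\log(1/\pi)}-\frac{|\theta_i|}{\sigma_i(\pi)}\Big)+o(1),
\end{equation}
where $\theta_i$ is the mean of $Z_i$ if the $i$th hypothesis is false. An oracle who is told which of the other hypotheses are null, and regresses on exactly those statistics, has median residual variance $\sigma_i^2(\pi)$. So (\ref{main}) says that the oracle's information is asymptotically free. This is not evident, because the regression coefficients can be arbitrarily large, and one overlooked signal can then ruin every adjusted statistic.

Formula (\ref{main}) requires $\pi$ to be a regular level for $\Sigma$. We show that every correlation matrix is regular at most levels, with a bound on the exceptional set that depends on neither $\Sigma$ nor $p$. Matrices with eigenvalues bounded away from zero have no exceptional levels, and for them the optimal procedure runs in polynomial time. For general $\Sigma$ it is explicit but takes exponential time.

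Section 2 formulates the problem. Section 3 gives the formula, the procedure and their justification. Section 4 treats the exceptional levels, and Section 5 lists what remains open. The proofs are in the Appendix.

\section{Motivation of the Study}

We observe
\begin{equation}\label{model}
Z=\mu+\zeta,\qquad \zeta\sim N_p(0,\Sigma),
\end{equation}
and test $H_{0i}:\mu_i=0$ against $H_{1i}:\mu_i\ne0$ for $i=1,\dots,p$. The matrix $\Sigma$ is known and non-negative definite, with unit diagonal. In the association studies that motivated Fan, Han \& Gu (2012), $\Sigma$ is the sample correlation matrix of the genotypes, so singular matrices must be allowed.

To study power we place the signals at random, as in the two-group model:
\begin{equation}\label{signals}
\mu_i=\xi_i\theta_i,\qquad \xi_1,\dots,\xi_p\ \text{i.i.d. Bernoulli}(\pi),\ \text{independent of }\zeta .
\end{equation}
The effects $\theta_i\neq0$ are arbitrary constants. Random placement keeps the signals from imitating a factor of $\Sigma$. It is a real restriction on our power statements, but our FDR guarantee does not use it. Throughout,
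\[
L=\log(1/\pi),\qquad t=\sqrt{2L},\qquad \pi_-=\pi e^{-\sqrt L},
\]
and $\Phi$ is the standard normal distribution function. Limits are taken along arbitrary sequences of $(p,\Sigma,\pi,\theta)$ satisfying
\begin{itemize}
\item[(C0)] $\pi\to0$ and $\pi p\to\infty$.
\end{itemize}

Let $R$ be the number of rejections, $V$ the number of false discoveries and $T$ the number of false nulls that are not rejected. The false and missed discovery rates are
\[
\FDR=E\{V/(R\vee1)\},\qquad \MDR=E(T)/(\pi p).
\]
Optimality at one exactly known $\theta$ is not a meaningful goal. If $\Sigma u=0$ and the numbers $u_i\theta_i$ have distinct subset sums, then $u^TZ$ alone reveals all the $\xi_i$. We therefore use the local minimax risk
\[
\cR^*(\theta)=\inf_{\text{procedures}}\ \sup_{\theta'\in\Theta(\theta)}(\FDR+\MDR),
\qquad
\Theta(\theta)=\Big\{\theta':\ \frac1p\|\theta'-\theta\|_2^2\le\frac1L\Big\}.
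\]
The rates are computed under (\ref{signals}) with nonzero effects $\theta'$. The infimum is over all randomized procedures, which may depend on $\Sigma$, $\pi$ and $\theta$.

There are two familiar candidates for the effective noise variance of $Z_i$. One is the variance left after removing a few principal factors. The other is the variance given all other statistics, which is $1/(\Sigma^{-1})_{ii}$ for invertible $\Sigma$ (Hall \& Jin 2010). Examples 1 and 2 below show that the first can be too large and the second too small.

\section{Optimal Adjustment for Dependence}

\subsection{Approximation of the Optimal Risk}

For a set $A$ of deleted indices let
\[
v_i(A)=\Var(\zeta_i\mid \zeta_j,\ j\notin A\cup\{i\}).
\]
It lies in $[0,1]$ and is non-decreasing in $A$. Let $\cA_q$ contain each index independently with probability $q$.

\begin{definition}
The deletion variance $\sigma_i^2(q)$ is the smallest $x$ with $P\{v_i(\cA_q)\le x\}\ge1/2$. For $q\ge1$ we put $\sigma_i^2(q)=1$.
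\end{definition}

This is a non-decreasing function of $q$ that depends only on $\Sigma$ and is easy to simulate.

\begin{definition}
An index $i$ is $\varepsilon$-regular at $\pi$ if
\begin{equation}\label{reg}
\sigma_i^2(\pi^a)-\sigma_i^2(\pi_-)\le\varepsilon\{\log(1/a)+L^{-1/2}\}\qquad\text{for all }0<a\le1 .
\end{equation}
The level $\pi$ is $\varepsilon$-regular for $\Sigma$ if at least $(1-\varepsilon)p$ indices are $\varepsilon$-regular at $\pi$.
\end{definition}

The next result shows that regularity excludes some sparsity levels but no matrices.

\begin{proposition}\label{pr:reg}
For every $p$, every correlation matrix $\Sigma$ and every $\varepsilon>0$, the level $\pi=e^{-L}$ is $\varepsilon$-regular for all $L>0$ outside a set $\mathcal E$ with
\[
\int_{\mathcal E}\frac{dL}{L}\le\frac{2}{\varepsilon^2}.
\]
\end{proposition}

For comparison, the whole range $1\le L\le\log p$ has measure $\log\log p\to\infty$. Define
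\[
\Lambda(\theta)=\frac1p\sum_{i=1}^p\Phi\Big(t-\frac{|\theta_i|}{\sigma_i(\pi)}\Big),
\]
where a term with $\sigma_i(\pi)=0$ is zero.

\begin{theorem}\label{th:main}
Suppose that (C0) and the following conditions hold:
\begin{itemize}
\item[(C1)] $\pi$ is $\varepsilon$-regular for $\Sigma$, for some $\varepsilon\to0$;
\item[(C2)] $\max\{\sigma_i(\pi),\,|\theta_i|/\sqrt L\}\ge c$ for all $i$ and some constant $c>0$.
\end{itemize}
Then $\cR^*(\theta)=\Lambda(\theta)+o(1)$.
\end{theorem}

Theorem \ref{th:main} identifies both the boundary $\sigma_i(\pi)t$ for each hypothesis and the shape of the power curve within $O(1)$ of it. For $\Sigma=I$ it is the random-support version of the formula of Abraham, Castillo \& Roquain (2024).

Condition (C2) excludes only very weak effects at coordinates whose noise is almost entirely predictable. Some such condition is needed. Suppose the noise consists of independent pairs with $\zeta_1=\zeta_2$, and the effects in each pair are $1$ and $-1$. Then $\sigma_i(\pi)=0$, but deciding which member of a pair carries a signal amounts to testing $N(0,1)$ against $N(1,1)$.

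\begin{corollary}\label{co:eig}
Suppose (C0) holds and the smallest eigenvalue of $\Sigma$ is at least a constant $\lambda>0$. Then (C1) and (C2) hold for all $\theta$, and with $\Omega=\Sigma^{-1}$,
\[
\cR^*(\theta)=\frac1p\sum_{i=1}^p\Phi\big(t-|\theta_i|\sqrt{\Omega_{ii}}\big)+o(1).
\]
\end{corollary}

Nothing is assumed here about the large eigenvalues or the sparsity of $\Omega$. The corollary covers factor models with any number of factors of any strength, provided that the residual covariance has eigenvalues bounded below.

\medskip
\textbf{Example 1: [Equal and Serial Correlation]} With a common correlation $\rho\in[0,1)$, we have $1/\Omega_{ii}=1-\rho+O(1/p)$, which is the variance left by removing the single factor. With $\Sigma_{ij}=\rho^{|i-j|}$, we have $1/\Omega_{ii}=(1-\rho^2)/(1+\rho^2)$ for $1<i<p$. The eigenvalues are now bounded, so removing any $o(p)$ principal factors leaves average variance $1-o(1)$. At $\rho=0.9$ the optimal boundary is lower than the marginal one by a factor of about three, and these factors capture none of the gain.

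\medskip
\textbf{Example 2: [Centered Statistics]} Let $\Sigma=\frac{p}{p-1}(I-p^{-1}\mathbf 1\mathbf 1^T)$. Each $\zeta_i$ is an exact linear function of the others. However, $v_i(A)=\frac{p}{p-1}\cdot\frac{r}{r+1}$ with $r=|A\setminus\{i\}|$. If $\pi p\ge e^{2\sqrt L}$, then $\sigma_i^2(\pi_-)=1-o(L^{-1/2})$. So Theorem \ref{th:main} applies, and the optimal risk is the same as under independence.

\medskip
\textbf{Example 3: [Sample Correlation]} Let $\Sigma$ be the sample correlation matrix of $n\le p/2$ independent observations from a distribution with a density. Any $n-1$ noise coordinates determine the rest, so $\sigma_i(q)=0$ for $q\le1/4$ and large $p$. Then (C1) holds, and $\cR^*(\theta)\to0$ for effects of size $c\sqrt L$, however small the constant $c$ is.

\subsection{Estimating Realized Noise}

For a set $J$ not containing $i$, write $h_i(y;J)=\Sigma_{iJ}\Sigma_{JJ}^{+}y_J$, where $+$ denotes the Moore--Penrose inverse. Thus $h_i(\zeta;J)=E(\zeta_i\mid\zeta_J)$ is the predictable part of $\zeta_i$. It takes the place of the realized factors, and we must estimate it from statistics contaminated by signals. Since its coefficients are unbounded, we do not estimate the signals and plug them in. Instead, we treat each guess $B$ of the set of signals as a forecaster, and score it by how well it predicts the other statistics.

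Let $Y=\nu+\zeta$, where $\nu$ is a constant multiple of $\mu$. Fix an integer $k\ge1$, and let $[x]$ denote the truncation of $x$ to the interval from $-2\sqrt k$ to $2\sqrt k$. Draw independent uniform variables $U_1,\dots,U_p$ on $(0,1)$, and put
\[
J_i(q)=\{j\ne i:\ U_j>q\}.
\]
Define probability weights on the subsets $B$ of $\{1,\dots,p\}$ by
\[
w_i(B,q)\propto\exp\Big\{-k|B|-\frac1{32k}\sum_{j\in J_i(q)}\Big([Y_j]-\big[h_j(Y;J_i(U_j)\setminus B)\big]\Big)^2\Big\},
\]
and let
\begin{equation}\label{forecast}
f_i(q)=\sum_Bw_i(B,q)\,\big[h_i(Y;J_i(q)\setminus B)\big].
\end{equation}
Note that $f_i(q)$ involves neither $Y_i$ nor $U_i$.

\begin{proposition}\label{pr:forecast}
There is a universal constant $C$ such that, for every $\Sigma$, every $\theta$ and every $\pi\in[e^{-k},1)$,
\[
\int_0^1\frac1p\sum_{i=1}^pE\big\{f_i(q)-h_i(\zeta;J_i(q))\big\}^2\,dq\le Ck^2\pi .
\]
\end{proposition}

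The bound is free of the dimension, the eigenvalues and the sizes of the signals.

\subsection{Dependence-Adjusted Procedure}

Proposition \ref{pr:forecast} exhibits a trade-off. A smaller deletion rate $q$ leaves less noise, but up to about $\pi p/q$ coordinates may then be adjusted wrongly. At $q$ near $\pi$, these can far outnumber the signals. We therefore require a hypothesis to be significant at each of a decreasing sequence of deletion rates. If the adjustment of a null first goes wrong at rate $q$, that null has already faced a valid test at a level of order $q$. The two factors cancel, and only about $\pi p$ such nulls survive.

Fix a level $\alpha\in(0,1)$. For each $k=4,\dots,\lceil\log p\rceil$, which serves as a guess of $L$, put
\[
\delta=k^{-3/5},\qquad \kappa=\sqrt{1-2\delta},\qquad m=k-\lceil k^{1/5}\rceil,\qquad \gamma_k=\exp(-k^{3/10}),
\]
and carry out the following steps.

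\begin{itemize}
\item \emph{Split.} Generate independent $\zeta',\zeta''\sim N(0,\Sigma)$. Apply to $(Z,\zeta',\zeta'')$ a $3\times3$ orthogonal matrix with first column $(\sqrt\delta,\kappa,\sqrt\delta)^T$. This gives
\[
Y^{(0)}=\sqrt\delta\,\mu+\zeta^{(0)},\qquad Y^{(1)}=\kappa\mu+\zeta^{(1)},\qquad Y^{(2)}=\sqrt\delta\,\mu+\zeta^{(2)},
\]
with independent $N(0,\Sigma)$ noise vectors.

\item \emph{Adjust.} Draw $U_1,\dots,U_p$ as above and $Q$ uniform on $[1/2,1]$. For $l=1,\dots,m$ let $q_l=Qe^{-l}$, $J_{il}=J_i(q_l)$ and $v_{il}=\Var(\zeta_i\mid\zeta_{J_{il}})$. Compute (\ref{forecast}) from $Y^{(0)}$, and set
\[
X_{il}=Y_i^{(1)}-h_i(Y^{(1)};J_{il})+\frac{\kappa}{\sqrt\delta}\big\{h_i(Y^{(0)};J_{il})-f_i(q_l)\big\}.
\]

\item \emph{Screen.} Let $C_k=\{i:\ |X_{il}|>\sqrt{2lv_{il}}+1/k\ \text{ for all } l=1,\dots,m\}$.

\item \emph{Confirm.} Let $D_k=\{i\in C_k:\ 2\Phi(-|Y^{(2)}_i|)\le\gamma_k\}$. Accept $D_k$ if $\alpha|D_k|\ge k^2\gamma_k|C_k|$.
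\end{itemize}

Finally, reject the hypotheses in the union of the accepted sets. We call this the random deletion adjustment (RDA). Its inputs are $Z$, $\Sigma$ and $\alpha$.

\subsection{Asymptotic Justification}

\begin{theorem}\label{th:upper}
(a) For every $p$, every $\Sigma$ and every fixed $\mu\in\mathbb R^p$, RDA has $\FDR\le\alpha$.

(b) Under (C0)--(C2), if $\alpha\ge\exp(-L^{1/5})$, then RDA has $\MDR\le\Lambda(\theta)+o(1)$, uniformly over effects in $\Theta(\theta)$.
\end{theorem}

\begin{theorem}\label{th:lower}
Assume (C0)--(C2), and let the effects be drawn as $\theta'\sim N(\theta,L^{-2}I)$. Then every procedure has $\FDR+\MDR\ge\Lambda(\theta)-o(1)$ on average over $\theta'$.
\end{theorem}

Theorem \ref{th:main} follows from these two results. The reason for Theorem \ref{th:lower} is that a signal of slightly uncertain size destroys part of the information its coordinate carries about the noise. Lemma \ref{le:noise} makes this precise by comparison with random deletion.

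Only the sum over $B$ in (\ref{forecast}) is expensive. It can be avoided in the setting of Corollary \ref{co:eig}.

\begin{proposition}\label{pr:fast}
Replace (\ref{forecast}) by $f_i(q)=h_i(Y-\widehat\nu;J_i(q))$, where $\widehat\nu_j=Y_jI(|Y_j|>2\sqrt k)$. The resulting procedure takes a number of arithmetic operations polynomial in $p$ and satisfies Theorem \ref{th:upper}(a). Under the assumptions of Corollary \ref{co:eig}, it also satisfies Theorem \ref{th:upper}(b).
\end{proposition}

\subsection{Relation with Other Methods}

The closest result is that of Abraham, Castillo \& Roquain (2024), from which we take the form of the risk and of the limit. Their sharp formula is for independent observations, and it allows deterministic supports and non-normal noise. Regressing each statistic on the others goes back at least to Cohen, Sackrowitz \& Xu (2009) and Hall \& Jin (2010). Ji \& Jin (2012), Jin, Zhang \& Zhang (2014), Ke, Jin \& Fan (2014) and Li \& Zhong (2017) handle the contamination of these residuals by exploiting a sparse graph, on which the signals break into small clusters. They also obtain rates at which the risk tends to zero, which we do not study. Ghosh \& Chakrabarti (2026) show, in a one-factor model, that observing the factor would not improve the first-order Bayes risk. Theorem \ref{th:main} is a statement of that kind with neither a graph nor a factor.

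Several tools are borrowed. The estimator (\ref{forecast}) is an exponentially weighted forecaster (Cesa-Bianchi \& Lugosi 2006, Chapter 3). Screening followed by confirmation is as in Wasserman \& Roeder (2009), splitting by added noise is as in Rasines \& Young (2023), and the acceptance rule is a self-consistency condition in the spirit of Blanchard \& Roquain (2008). The deletion variance is a Gaussian analogue of the extrinsic information transfer function of a code (Ashikhmin, Kramer \& ten Brink 2004). Montanari (2008) also obtains conclusions for arbitrary dependence by averaging over the rate at which coordinates are revealed. To our knowledge, formula (\ref{main}), Proposition \ref{pr:forecast} and the screening across deletion rates are new.

\section{Bounds at Exceptional Sparsity Levels}

Without (C1) and (C2), the boundary for the $i$th hypothesis lies between
\[
\tau_i^-=\sigma_i(\pi_-)\sqrt{2\log(1/\pi)}
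\qquad\text{and}\qquad
\tau_i^+=\sup_{\pi\le q\le1}\sigma_i(q)\sqrt{2\log(1/q)} .
\]

\begin{theorem}\label{th:all}
Under (C0) alone, for every constant $c>0$,
\[
\frac{\#\{i:|\theta_i|\le\tau_i^--c\sqrt L\}}{p}-o(1)\ \le\ \cR^*(\theta)\ \le\ \frac{\#\{i:|\theta_i|<\tau_i^++c\sqrt L\}}{p}+o(1).
\]
The upper bound is achieved by RDA with $\alpha=1/L$.
\end{theorem}

The two boundaries can differ. The next result shows that the exceptional set in Proposition \ref{pr:reg} cannot be removed, and that $\tau_i^+$ cannot be lowered in general.

\begin{proposition}\label{pr:block}
Let $\Sigma$ be block diagonal with $b\times b$ blocks $\frac b{b-1}(I-b^{-1}\mathbf 1\mathbf 1^T)$, where $(\log b)/L\to\beta\in(0,1)$. Let all $\theta_i=\sqrt{2rL}$ for a constant $r>0$, and assume (C0). Then $\Lambda(\theta)=0$ eventually. However, $\cR^*(\theta)\to1$ if $r<\beta$, and $\cR^*(\theta)\to0$ if $r>\beta$.
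\end{proposition}

Here the block sums show exactly which blocks contain a signal, but the signal must still be located among $b$ candidates. RDA attains the correct boundary in this example as well.

\section{Discussion}

For normal statistics with known correlation and randomly placed sparse signals, the effect of dependence on the optimal power is summarized by one number for each hypothesis, its deletion variance. This holds for every correlation matrix at most sparsity levels, and the optimal power is compatible with finite-sample FDR control.

Three questions remain. First, we have only bounds at the exceptional levels. A range such as $p^{-0.9}\le\pi\le p^{-0.1}$ has bounded logarithmic measure and can be entirely exceptional for some matrices, as in Proposition \ref{pr:block}. Second, we have not given a fast version of (\ref{forecast}) for all $\Sigma$. Adding independent noise of a small fixed variance $d$ makes Proposition \ref{pr:fast} applicable, but replaces $\sigma_i^2(\pi)$ by $1/\{(\Sigma+dI)^{-1}\}_{ii}$. Third, $\Sigma$ is often estimated, and the accuracy needed for (\ref{main}) is not known. The tuning constants of RDA were chosen to keep the proofs short, and we make no claim about its power at moderate values of $L$.

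\section{Appendix}

We use $P(|N(0,1)|>x)\le e^{-x^2/2}$ without comment. The letter $C$ denotes constants that may change from line to line. Lemma \ref{le:conc} uses the replication argument of Bollob\'as \& Thomason (1987).

\begin{lemma}\label{le:conc}
For every integer $K\ge1$ and $q\in(0,1]$,
\[
P\{v_i(\cA_q)>\sigma_i^2(Kq)\}\le1/K,\qquad P\{v_i(\cA_q)<\sigma_i^2(q/K)\}\le2^{-K}.
\]
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{le:conc}:} For $u\le1$, the union of $K$ independent copies of $\cA_{u/K}$ can be coupled to lie inside $\cA_u$. Since $v_i$ is monotone,
\[
P\{v_i(\cA_u)\le x\}\le P\{v_i(\cA_{u/K})\le x\}^K,
\]
and the same holds with $<x$ in place of $\le x$. The first claim is trivial if $Kq\ge1$. Otherwise take $u=Kq$ and $x=\sigma_i^2(Kq)$, and use $2^{-1/K}\ge1-1/K$. For the second claim, use the strict version with $u=q$ and $x=\sigma_i^2(q/K)$. \qed

\medskip
Lemma \ref{le:noise} compares added noise with deletion, one coordinate at a time. See Polyanskiy \& Wu (2017) for comparisons of this type for mutual information.

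\begin{lemma}\label{le:noise}
Let $g_j$ be i.i.d. $N(0,1)$, independent of $(\xi,\zeta)$, and let $\tilde v_i$ be the variance of $\zeta_i$ given $(\xi_j,\ \zeta_j+\xi_jg_j/L)_{j\ne i}$. For all $L$ larger than a universal constant,
\[
P\{\tilde v_i<\sigma_i^2(\pi_-)-1/L\}\le L2^{-L}.
\]
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{le:noise}:} Put $\rho=1/(1+L^2)$, and let $F$ be convex and non-increasing. Fix $j\neq i$, and suppose each coordinate other than $i$ and $j$ is either observed exactly, observed with added noise, or deleted. Given those observations, let $w$ and $s\le1$ be the variances of $\zeta_i$ and $\zeta_j$. If observing $\zeta_j$ exactly lowers $w$ by $r$, then observing $\zeta_j+g_j/L$ lowers it by $r'=rs/(s+L^{-2})\le(1-\rho)r$. Hence
\[
F(w-r')\le\rho F(w)+(1-\rho)F(w-r).
\]
So the expectation of $F$ does not decrease if a noisy coordinate is instead deleted with probability $\rho$ and observed exactly otherwise. Making this change for each $j$ in turn gives
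\[
EF(\tilde v_i)\le EF(v_i(\cA_{\pi\rho})).
\]
Take $F(x)=(\sigma_i^2(\pi_-)-x)_+$ and $K=\lceil L\rceil$. For large $L$ we have $\pi\rho/K\ge\pi_-$, so the right side is at most $2^{-L}$ by Lemma \ref{le:conc}. Markov's inequality finishes the proof. \qed

\medskip
\noindent\textbf{Proof of Proposition \ref{pr:reg}:} The function $F_i(y)=\sigma_i^2(\exp(-e^y))$ is monotone with values in $[0,1]$. Its Stieltjes measure $|dF_i|$ therefore has mass at most one. Let $O_i$ be the union of all bounded open intervals $I$ with $|dF_i|(I)>\varepsilon|I|$. A compact subset of $O_i$ is covered by finitely many such intervals, and in a minimal cover no point lies in three of them. Hence $O_i$ has length at most $2/\varepsilon$.

If $y=\log L\notin O_i$, then $|F_i(y')-F_i(y)|\le\varepsilon|y'-y|$ for all $y'$. Applying this to $y'=y+\log a$ and to $y'=y+\log(1+L^{-1/2})$ gives (\ref{reg}). By Markov's inequality, the set of $y$ that lie in more than $\varepsilon p$ of the sets $O_i$ has length at most $2/\varepsilon^2$. Since $dy=dL/L$, this is the claim. \qed

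\medskip
\noindent\textbf{Proof of Proposition \ref{pr:forecast}:} Visit the coordinates in decreasing order of $U_i$, so that $J_i=J_i(U_i)$ is the set visited before $i$. Let $H=\{j:\xi_j=1\}$, and write
\[
y_i=[Y_i],\qquad f_i=f_i(U_i),\qquad x_i=h_i(\zeta;J_i),\qquad x_i^B=h_i(Y;J_i\setminus B).
\]
Since $Y=\zeta$ outside $H$, we have $x_i^H=h_i(\zeta;J_i\setminus H)$.

The function $x\mapsto\exp\{-(y_i-x)^2/(32k)\}$ is concave for $|x|\le2\sqrt k$. Therefore
\[
\exp\Big\{-\frac{(y_i-f_i)^2}{32k}\Big\}\ge\sum_Bw_i(B,U_i)\exp\Big\{-\frac{(y_i-[x_i^B])^2}{32k}\Big\}.
\]
The right side is the ratio of two successive normalizing constants of the weights, and the first normalizing constant is $(1+e^{-k})^p$. Multiply over $i$ and keep only the term $B=H$ in the last one. This gives
\begin{equation}\label{regret}
\sum_i(y_i-f_i)^2\le\sum_i(y_i-[x_i^H])^2+32k\,(k|H|+pe^{-k}).
\end{equation}

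Let $\mathcal F_i$ be generated by $U$, $\xi$ and $\zeta_{J_i}$, and put $\bar y_i=E(y_i\mid\mathcal F_i)$. For a random vector $a$ write $\|a\|_*^2=\sum_iEa_i^2$. Both $f_i$ and $x_i^H$ are $\mathcal F_i$-measurable. Taking expectations in (\ref{regret}), the conditional variances of the $y_i$ cancel, and
\begin{equation}\label{regret2}
\|\bar y-f\|_*^2\le\|\bar y-[x^H]\|_*^2+32k(k+1)\pi p .
\end{equation}

We need three further bounds. First, a centered normal variable $G$ with variance at most one has
\[
E(G-[G])^2\le\int_0^\infty2u\,e^{-2k-u^2/2}\,du\le2\pi .
\]
Given $(U,\xi)$, the variable $x_i^H$ is of this kind, so $\|x^H-[x^H]\|_*^2\le2\pi p$.

Second, $x_i=E(\zeta_i\mid\mathcal F_i)$. By Jensen's inequality, and separating $\xi_i=1$ from $\xi_i=0$,
\[
\|\bar y-x\|_*^2\le\|y-\zeta\|_*^2\le\pi p\,E(2\sqrt k+|\zeta_1|)^2+2\pi p\le Ck\pi p .
\]

Third, let $g_i(u)=Ev_i(\cA_{1-u})\in[0,1]$. Given $U_i=1-u$, each $j\ne i$ belongs to $J_i$ with probability $u$ and to $J_i\setminus H$ with probability $u(1-\pi)$, independently over $j$. Since $x_i$ and $x_i^H$ are nested conditional expectations,
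\[
E(x_i-x_i^H)^2=\int_0^1\{g_i(u(1-\pi))-g_i(u)\}\,du\le\frac{\pi}{1-\pi}\int_0^{1-\pi}g_i(u)\,du\le\pi .
\]

These bounds, (\ref{regret2}) and the triangle inequality give $\|f-x\|_*^2\le Ck^2\pi p$. Finally, $f_i(q)-h_i(\zeta;J_i(q))$ does not involve $U_i$. So $E(f_i-x_i)^2$ equals the integral over $q$ of its second moment. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{th:upper}:} For (a), let $V_k$ be the number of true nulls in $D_k$. Since $Y^{(2)}$ is independent of $C_k$, we have $E(V_k\mid C_k)\le\gamma_k|C_k|$. With $0/0=0$, the acceptance rule gives
\[
\frac{V}{R\vee1}\le\sum_{k\ \mathrm{accepted}}\frac{V_k}{|D_k|}\le\alpha\sum_{k\ge4}\frac{V_k}{k^2\gamma_k|C_k|}.
\]
The expectation of the right side is at most $\alpha$.

For (b), fix $k=\lceil L\rceil$, so that $e^{-k}\le\pi<e^{1-k}$. By (C0), this $k$ is eventually among those used. Steps 1--3 do not require (C1) or (C2). All error terms below are uniform in $i$, $\Sigma$ and $\theta$.

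\smallskip
\emph{Step 1: the screened set is small.} By linearity of $h_i$,
\[
X_{il}=\kappa\mu_i+N_{il}+b_{il},
\]
where
\[
N_{il}=\zeta^{(1)}_i-h_i(\zeta^{(1)};J_{il}),\qquad
b_{il}=\frac{\kappa}{\sqrt\delta}\{h_i(\zeta^{(0)};J_{il})-f_i(q_l)\}.
\]
None of $N_{il}$, $b_{il}$ and $v_{il}$ involves $\xi_i$. Given $(U,Q,\xi,\zeta^{(0)})$, the $b_{il}$ are fixed, $N_{il}\sim N(0,v_{il})$, and $N_{il}-N_{im}\sim N(0,v_{il}-v_{im})$ because $J_{il}\subset J_{im}$.

Call the pair $(i,l)$ biased if $|b_{il}|>1/k$. The density of $q_l$ is at most $2e^l$, and $1/\delta\le k$. So Proposition \ref{pr:forecast} and Markov's inequality give
\begin{equation}\label{bias}
\sum_iP\{(i,l)\text{ is biased}\}\le Ck^5\pi p\,e^l .
\end{equation}

Consider a null $i\in C_k$. If no pair $(i,l)$ is biased, then $|N_{im}|>\sqrt{2mv_{im}}$, an event of conditional probability at most $e^{-m}$. If the first biased pair is $(i,l)$ with $l\ge2$, then $|N_{i,l-1}|>\sqrt{2(l-1)v_{i,l-1}}$, an event of conditional probability at most $e^{1-l}$. The last bound is trivial for $l=1$. Counting the signals separately, we obtain for large $k$
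\begin{equation}\label{size}
E|C_k|\le\pi p+pe^{-m}+\sum_{l=1}^mCk^5\pi p\,e^{l}e^{1-l}\le\pi p\exp(2k^{1/5}).
\end{equation}

\smallskip
\emph{Step 2: reduction to a crossing probability.} Let $G_i$ be the event that
\[
\kappa|\theta_i|+\sgn(\theta_i)N_{il}>\sqrt{2lv_{il}}+2/k\qquad\text{for all }l\le m .
\]
If $\xi_i=1$, $G_i$ occurs and no $(i,l)$ is biased, then $i\in C_k$. Being biased is independent of $\xi_i$. So by (\ref{bias}), the expected number of signals with a biased pair is at most $Ck^5\pi^2p\,e^m=o(\pi p)$.

Fix a constant $c'>0$. A signal with $|\theta_i|\ge c'\sqrt L$ has $\sqrt\delta|\theta_i|\ge c'k^{1/5}/2$, while $|Y_i^{(2)}|\ge\sqrt2k^{3/20}$ suffices for confirmation. So it fails the confirmation test with probability $o(1)$.

If $D_k$ is not accepted, then $|D_k|<k^2\gamma_k|C_k|/\alpha$. By (\ref{size}) and the condition on $\alpha$, this bound has expectation $o(\pi p)$. Altogether,
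\begin{equation}\label{power}
1-\MDR\ge\frac1p\sum_{i:\,|\theta_i|\ge c'\sqrt L}P(G_i)-o(1).
\end{equation}

\smallskip
\emph{Step 3: signals above $\tau_i^+$.} Write $s_i(x)=\sigma_i^2(e^{-x})$ and $g=2\log k$. Given $Q$, the variable $v_{il}$ is distributed as $v_i(\cA_{q_l})$. Apply the first part of Lemma \ref{le:conc} with $K=k^2$, and the second part with $K=k$, noting that $q_m/k\ge\pi$ for large $k$. With the normal tail bound, we find that with probability $1-O(1/k)$, for all $l\le m$,
\begin{equation}\label{good}
\begin{gathered}
\sigma_i^2(\pi)\le v_{im}\le v_{il}\le s_i(l-g),\\
|N_{il}|\le2\sqrt{\log k},\qquad |N_{il}-N_{im}|\le2\sqrt{(v_{il}-v_{im})\log k}.
\end{gathered}
\end{equation}
Since $m\le L$, on this event
\[
\sqrt{2lv_{il}}\le\sqrt{2(l-g)_+\,s_i(l-g)}+\sqrt{2g}\le\tau_i^++\sqrt{2g}.
\]
Also $\tau_i^+\le t$ and $\kappa\to1$. Hence, for every constant $c'>0$,
\begin{equation}\label{strong}
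P(G_i)=1-o(1)\qquad\text{if }|\theta_i|\ge\tau_i^++c'\sqrt L .
\end{equation}

\smallskip
\emph{Step 4: regular indices.} Let $i$ be $\varepsilon$-regular, and write $\sigma=\sigma_i(\pi)$. By (\ref{reg}) and $a\{1+\log(1/a)\}\le1$, for $0<x\le L$,
\begin{equation}\label{reg2}
s_i(x)\le\sigma^2+\varepsilon\log(L/x)+\varepsilon/\sqrt L,\qquad xs_i(x)\le x\sigma^2+\varepsilon L .
\end{equation}
We show that $i$ contributes at least $\Phi(|\theta_i|/\sigma-t)-o(1)$ to the sum in (\ref{power}), with $c'=c/4$.

If $\sigma\le c/4$, then $|\theta_i|\ge c\sqrt L$ by (C2), and $\tau_i^+\le t\sqrt{\sigma^2+\varepsilon}\le c\sqrt L/2$ eventually. So (\ref{strong}) applies. If $\sigma>c/4$ and $|\theta_i|<\sigma\sqrt L$, then $\Phi(|\theta_i|/\sigma-t)=o(1)$, and there is nothing to prove. It remains to treat $\sigma>c/4$ and $|\theta_i|\ge\sigma\sqrt L$.

We claim that on the event (\ref{good}),
\begin{equation}\label{claim}
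\max_{l\le m}\big\{\sqrt{2lv_{il}}+|N_{il}-N_{im}|\big\}\le\sigma t+o(1).
\end{equation}
For $l<L/2$, (\ref{reg2}) gives $lv_{il}\le g+L(\sigma^2/2+\varepsilon)$. The quantity in braces is then eventually at most $0.8\sigma t+2\sqrt{\log k}\le\sigma t$.

For $l\ge L/2$, put $u=L-l+\sqrt L$. For large $L$ we have $l-g\ge L/3$ and $g\le\sqrt L$, so (\ref{reg2}) gives
\[
0\le v_{il}-\sigma^2\le4\varepsilon u/L .
\]
By concavity of the square root, applied to $v_{il}$ and to $2l$,
\[
\sqrt{2lv_{il}}\le\sigma\sqrt{2l}+\frac{t(v_{il}-\sigma^2)}{2\sigma}\le\sigma t-\frac{\sigma(L-l)}{t}+\frac{4\varepsilon u}{\sigma t}.
\]
By the inequality of arithmetic and geometric means,
\[
|N_{il}-N_{im}|\le4\sqrt{\varepsilon u(\log k)/L}\le\frac{\varepsilon u+8\log k}{t}.
\]
Once $5\varepsilon\le\sigma^2$, the sum of the last two bounds is at most $\sigma t+5\varepsilon/\sigma+8(\log k)/t$. This proves (\ref{claim}).

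Thus, on (\ref{good}), the event $G_i$ occurs whenever
\[
\kappa|\theta_i|+\sgn(\theta_i)N_{im}>\sigma t+o(1).
\]
On (\ref{good}) we also have $v_{im}=\sigma^2+o(1)$, so $N_{im}/\sigma$ converges in distribution to $N(0,1)$. Divide the last display by $\kappa$ and use $t(1/\kappa-1)=O(k^{-1/10})$. This yields $P(G_i)\ge\Phi(|\theta_i|/\sigma-t)-o(1)$. At most $\varepsilon p$ indices are not regular, so (\ref{power}) gives $\MDR\le\Lambda(\theta)+o(1)$ at $\theta$.

\smallskip
\emph{Step 5: uniformity.} Let $\theta'\in\Theta(\theta)$. All but $p/\sqrt L$ indices satisfy $|\theta_i'-\theta_i|\le L^{-1/4}$. For these, the inequality in (C2) holds for $\theta'_i$ with constant $c/2$, so Step 4 applies to the regular ones among them. If $\sigma_i(\pi)>c/4$, the $i$th terms of $\Lambda(\theta')$ and $\Lambda(\theta)$ differ by $o(1)$. Otherwise both terms are at most $\Phi(t-2\sqrt L)=o(1)$. This completes the proof. \qed

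\medskip
\noindent\textbf{Proof of Theorem \ref{th:lower}:} All expectations in this proof include the draw of $\theta'_j=\theta_j+g_j/L$. Let $\psi_i$ indicate that $H_{0i}$ is rejected and $R\le L\pi p$. Put $p_1=\sum_i\xi_i$.

On $\{R>L\pi p\}$ we have $V/R\ge1-p_1/(L\pi p)$. So this event has probability at most $\FDR+1/L$. Since $E|p_1-\pi p|\le\sqrt{\pi p}$, the expected number of true discoveries made on it is at most $\pi p\{\FDR+o(1)\}$. Therefore
\begin{equation}\label{reduce}
\FDR+\MDR\ge1-\frac1p\sum_iE(\psi_i\mid\xi_i=1)-o(1).
\end{equation}

Fix $i$, and condition on $\theta'_i$ and $(\xi_j)_{j\ne i}$. The law of $(Z_j)_{j\ne i}$ does not depend on $\xi_i$. Given these statistics, $Z_i$ is normal with variance $\tilde v_i$, and changing $\xi_i$ from 0 to 1 shifts its mean by $\theta_i'$. Put $d_i=|\theta_i'|/\sqrt{\tilde v_i}$. Under $\xi_i=1$, the log likelihood ratio is $N(d_i^2/2,d_i^2)$.

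Let $a=\sqrt{2L-4\log L}=t-o(1)$. The likelihood ratio exceeds $e^{a^2/2}=1/(\pi L^2)$ with probability
\[
\Phi\Big(\frac{d_i}2-\frac{a^2}{2d_i}\Big)\le\Phi(d_i-a),
\]
where the inequality is equivalent to $(d_i-a)^2\ge0$. Consequently
\[
E(\psi_i\mid\xi_i=1)\le\frac{E(\psi_i\mid\xi_i=0)}{\pi L^2}+E\Phi(d_i-a),
\]
with the convention $d_i=\infty$ when $\tilde v_i=0$. Since $\sum_i\psi_i\le L\pi p$, we have $\sum_iE(\psi_i\mid\xi_i=0)\le L\pi p/(1-\pi)$. So (\ref{reduce}) gives, under (C0) alone,
\begin{equation}\label{lower}
\FDR+\MDR\ge\frac1p\sum_iE\Phi(t-d_i)-o(1).
\end{equation}

Now let $i$ be $\varepsilon$-regular, with $\sigma=\sigma_i(\pi)$. The $i$th term of $\Lambda(\theta)$ is $o(1)$ if $\sigma\le c/4$, by (C2), and also if $|\theta_i|>2\sigma t$. In the remaining case, Lemma \ref{le:noise} and (\ref{reg}) at exponent one show that
\[
\tilde v_i\ge\sigma^2-\varepsilon/\sqrt L-1/L
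\]
with probability $1-o(1)$. Then
\[
d_i\le\{1+o(L^{-1/2})\}\frac{|\theta_i|+|g_i|/L}{\sigma}=\frac{|\theta_i|}{\sigma}+o_p(1).
\]
Substituting in (\ref{lower}) proves the theorem. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{th:main}:} The upper bound is Theorem \ref{th:upper} with $\alpha=1/L$. In Theorem \ref{th:lower}, Markov's inequality gives $P\{\theta'\notin\Theta(\theta)\}\le1/L$, and the risk never exceeds 2. So the supremum of the risk over $\Theta(\theta)$ is at least its average minus $2/L$. \qed

\medskip
\noindent\textbf{Proof of Corollary \ref{co:eig}:} We have $v_i(A)\ge1/\Omega_{ii}\ge\lambda$, which gives (C2). The coefficients of the regression of $\zeta_i$ on all other coordinates are $a_j=-\Omega_{ij}/\Omega_{ii}$. They satisfy
\[
\sum_{j\neq i} a_j^2\le(\Omega^2)_{ii}/\Omega_{ii}^2\le1/\lambda,
\]
since $\Omega_{ii}\ge1$. After deletion, use the predictor $\sum_{j\neq i} a_j\zeta_jI(j\notin\cA_q)/(1-q)$. The multipliers $I(j\notin\cA_q)/(1-q)$ are independent, with mean one and variance $q/(1-q)$. Hence
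\[
Ev_i(\cA_q)\le\frac1{\Omega_{ii}}+\frac{q}{(1-q)\lambda}.
\]
By Markov's inequality, $0\le\sigma_i^2(q)-1/\Omega_{ii}\le4q/\lambda$ for $q\le1/2$.

Fix $\varepsilon>0$. Inequality (\ref{reg}) is trivial for $a\le e^{-1/\varepsilon}$. For larger $a$, its left side is at most $4\pi^a/\lambda$, which is below $\varepsilon/\sqrt L$ for large $L$. So (C1) holds with $\varepsilon\to0$ slowly enough. Finally, $\sigma_i(\pi)\sqrt{\Omega_{ii}}=1+O(\pi)$. Replacing $1/\sigma_i(\pi)$ by $\sqrt{\Omega_{ii}}$ changes each term of $\Lambda(\theta)$ by $o(1)$, since $\pi t\to0$. \qed

\medskip
\noindent\textbf{Proof of Proposition \ref{pr:fast}:} The procedure needs $O(p\log^2p)$ linear regressions. Theorem \ref{th:upper}(a) holds for any $f_i$ computed from $Y^{(0)}$ and $U$. The proof of part (b) used only (\ref{bias}) and the fact that $f_i(q)$ does not involve $Y_i$. It remains to check (\ref{bias}).

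The estimation error is now $h_i(r;J_i(q))$ with $r=\nu-\widehat\nu$. For a signal, $|r_j|\le2\sqrt k+|\zeta_j|$. For a null, $Er_j^2\le\sqrt3e^{-k}$ by the Cauchy--Schwarz inequality. Thus $E\|r\|_2^2\le Ck\pi p$.

Let $J=\{j:U_j>q\}$ and $M=\Sigma_{JJ}^{-1}$. For $i\in J$,
\[
h_i(r;J_i(q))=-\{(M-\mathrm{diag}\,M)r_J\}_i/M_{ii}.
\]
Here $M_{ii}\ge1$, and $M-\mathrm{diag}\,M$ has operator norm at most $1/\lambda$. The error at $i$ does not involve $U_i$. So for $q\le1/e$,
\[
\sum_iEh_i(r;J_i(q))^2=\frac1{1-q}E\sum_{i\in J}h_i(r;J_i(q))^2\le\frac{Ck\pi p}{\lambda^2}.
\]
This implies (\ref{bias}), with a constant depending on $\lambda$. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{th:all}:} For $\theta'\in\Theta(\theta)$, all but $p/L$ indices have $|\theta'_i-\theta_i|\le1$. The upper bound follows from Theorem \ref{th:upper}(a), together with (\ref{power}) and (\ref{strong}) applied to $\theta'$ with $c'=c/2$.

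If $|\theta_i|\le\tau_i^--c\sqrt L$, then $c/\sqrt2\le\sigma_i(\pi_-)\le1$. Lemma \ref{le:noise} then gives $d_i\le t-c\sqrt L/2$ with probability $1-o(1)$. The lower bound follows from (\ref{lower}), as in the proof of Theorem \ref{th:main}. \qed

\medskip
\noindent\textbf{Proof of Proposition \ref{pr:block}:} The noise sums to zero in each block. If $q\le1/(2b)$, then with probability at least $1/2$ no other member of the block of $i$ is deleted, so $\sigma_i(q)=0$. Hence $\Lambda(\theta)=0$ eventually, and $\tau_i^+\le\sqrt{2\log(2b)}$. Theorem \ref{th:all} settles the case $r>\beta$.

Let $r<\beta$. Rejecting nothing has risk one, so it suffices to bound the risk at $\theta$ from below. Let $W=\mu+\sqrt{b/(b-1)}\,G$ with $G\sim N(0,I)$. Subtracting from $W$ its block means and adding those of $\mu$ produces a vector with the law of $Z$ given $\mu$. We may therefore give the procedure $W$ and the number of signals in each block.

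Let $\omega_i$ be the resulting posterior probability that $\xi_i=1$. Given $\xi_i=1$, the following three events each have probability $1-o(1)$.
\begin{itemize}
\item The index $i$ is the only signal in its block, since $b\pi\to0$.
\item $W_i\le\sqrt{2rL}+L^{1/4}$.
\item At least $L^2$ nulls in the block exceed $\sqrt{2rL}+L^{1/4}$, since their number is binomial with mean $\exp\{(\beta-r+o(1))L\}$.
\end{itemize}
In a block with one signal, the $\omega_j$ sum to one and are ordered as the $W_j$. So $P(\omega_i>L^{-2}\mid\xi_i=1)=o(1)$. With $\psi_i$ as in the proof of Theorem \ref{th:lower},
\[
E\sum_i\xi_i\psi_i\le L^{-2}E\sum_i\psi_i+\sum_iP(\xi_i=1,\ \omega_i>L^{-2})=o(\pi p).
\]
Inequality (\ref{reduce}) holds equally for fixed effects, and gives $\FDR+\MDR\ge1-o(1)$. \qed

\end{document}
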